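\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title[Irregular sets of admissible exponents]{Irregular sets of admissible exponents for high-dimensional natural exponential families with quadratic diagonal of the variance function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $S\subset(0,\infty)$ be a nonempty closed subset of $\R$ such that $S+S$ lies in the interior of $S$. In a dimension $n$ depending on $S$, we construct a finite exponential sum $R$ such that, for $A>0$, the function $R^{-1/A}$ is the Laplace transform of a probability measure exactly when $1/A\in S$. The corresponding natural exponential families satisfy
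\[
\operatorname{diag}V(m_1,\ldots,m_n)=\left(Am_1^2+m_1,\ldots,Am_n^2+m_n\right).
\]
For instance, $S$ can be the union of $[3/2,\infty)$ and any closed subset of $[1,3/2]$, and one dimension serves all these sets. This contrasts with Matysiak's bivariate theorem for $A<0$, where the admissible exponents are the positive integers.
\end{abstract}
\maketitle

\section{Introduction}\label{s:intro}

We begin with the standard notation. Let $\mu$ be a probability measure on $\R^n$, not concentrated on an affine hyperplane, whose Laplace transform $L(\theta)=\int\exp\langle\theta,x\rangle\,\mu(dx)$ is finite near the origin. Put $k=\log L$, and let $\Theta(\mu)$ be the interior of the set where $L$ is finite. The laws $\exp(\langle\theta,x\rangle-k(\theta))\mu(dx)$, $\theta\in\Theta(\mu)$, form the \emph{natural exponential family} (NEF) generated by $\mu$. Its \emph{variance function} $V$ is defined by $V(k'(\theta))=k''(\theta)$.

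Many classes of NEFs have been determined from the form of $V$, for example the simple quadratic class of Casalis \cite{Cas}. Bar-Lev et al.\ \cite{BL} used only the diagonal of $V$, assuming that its $i$-th entry depends on $m_i$ alone. Matysiak \cite{Mat} proposed to study, in any dimension, diagonals of the form
\begin{equation}\label{diag}
V_{ii}(\mathbf m)=Am_i^2+(\text{an affine function of }\mathbf m),\qquad i=1,\ldots,n,
\end{equation}
and treated the case $n=2$, $A<0$. There $L=R^{-1/A}$, where $R$ is a sum of at most four exponentials. The weights of the sum must have a common sign, and $-1/A$ must be a positive integer. The case $A>0$ is set aside in \cite{Mat}, because it produces a much larger class of candidates for $L$.

Among the candidates for $A>0$ are the functions $P(e^{\theta_1},\ldots,e^{\theta_n})^{-r}$, where $r=1/A$ and the polynomial $P$ is \emph{multiaffine}, that is, of degree at most one in each variable. They lead to the negative multinomial laws of \cite{BL}. Bernardoff \cite{Ber1} found finitely many polynomial inequalities that describe the $P$ for which every $r>0$ is admissible. In \cite{Ber2} he lists the determination of all admissible pairs $(P,r)$ as unsolved.

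The familiar sets of admissible exponents, also called J{\o}rgensen sets, have a simple shape. For the determinant of a symmetric cone one obtains finitely many points and a half-line \cite{Gin}. Scott and Sokal \cite{SS} study such sets for many other polynomials. Wei \cite{Wei} shows that for a homogeneous hyperbolic polynomial the set always contains a half-line. Letac, Malouche and Maurer \cite{LMM} obtain a finite union of intervals for the convolution of a Bernoulli law and a negative binomial law. We know of no earlier polynomial whose admissible negative powers form a set with infinitely many components.

One may therefore ask whether the rule of \cite{Mat} for the exponent has a counterpart for $A>0$ that is valid in all dimensions. We show that very little survives beyond the fact that admissible exponents can be added. The dimensions we use are large and we do not estimate them. Nothing is claimed about $n=2$.

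The paper is arranged as follows. Section \ref{s:main} states the results, Theorem \ref{nef} and the stronger Theorem \ref{main}. Section \ref{s:proofmain} proves the latter and Section \ref{s:proofnef} the former. The proof of one ingredient, Proposition \ref{contact}, is given in Appendix \ref{app}.

\section{Main Results}\label{s:main}

\begin{theorem}\label{nef}
Let $S\subset(0,\infty)$ be a nonempty closed subset of $\R$ such that
\begin{equation}\label{strict}
S+S\subset\operatorname{Int}S.
\end{equation}
There exist $n$ and real numbers $\alpha_T$, $T\subset\{1,\ldots,n\}$, with sum $1$, for which
\[
R(\theta)=\sum_T\alpha_T\exp\Big(\sum_{i\in T}\theta_i\Big)
\]
has the following property. For $A>0$, the function $R^{-1/A}$ coincides near the origin with the Laplace transform of a probability measure if and only if $1/A\in S$. In that case the measure generates a NEF on $\R^n$ with
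\begin{equation}\label{ourdiag}
\operatorname{diag}V(\mathbf m)=\left(Am_1^2+m_1,\ldots,Am_n^2+m_n\right).
\end{equation}
\end{theorem}

Theorem \ref{nef} follows from a statement about power series. Inequalities between polynomials or formal power series are understood coefficientwise, unless a set of arguments is specified. For a real polynomial $P$ with $P(0)=1$, put
\[
J(P)=\{r>0:\ P^{-r}\ge0\}.
\]
The stronger result says that a single polynomial curve of candidates realizes a whole range of sets $S$.

\begin{theorem}\label{main}
Let $\Sigma\subset(0,\infty)$ be a nonempty closed subset of $\R$, and let $U$ be an open set with $\Sigma+\Sigma\subset U\subset\Sigma$. There exist $n$ and a polynomial $P_\xi(z)\in\R[\xi,z_1,\ldots,z_n]$, multiaffine in $z$ and with $P_\xi(0)=1$, such that every closed set $S$ with $U\subset S\subset\Sigma$ equals $J(P_\xi)$ for some $\xi\in[0,1]$. For every $\xi$, the exponent vectors of the monomials of $P_\xi$ span $\R^n$.
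\end{theorem}

Taking $\Sigma=[1,\infty)$ and $U=(c,\infty)$ gives the following.

\begin{corollary}\label{cantor}
For every $c\in(1,2)$ there is an $n$ with this property: for every closed set $C\subset[1,c]$, some multiaffine polynomial $P$ in $n$ variables satisfies $J(P)=C\cup[c,\infty)$.
\end{corollary}

Thus $C$ can be a convergent sequence with its limit, or a Cantor set of zero or positive measure. The next observation shows how close these results are to the best possible.

\begin{proposition}\label{necessary}
Let $P$ be multiaffine in $n\ge1$ variables, with $P(0)=1$. Then $J(P)$ is closed in $(0,\infty)$ and closed under addition. If $r\in J(P)$, then $((n-1)r,\infty)\subset J(P)$.
\end{proposition}

\begin{proof}
The coefficients of $P^{-r}$ are polynomials in $r$, and $P^{-r-s}=P^{-r}P^{-s}$. This gives the first assertion. If $n=1$, then $J(P)$ is empty or equal to $(0,\infty)$. If $n>1$, write $P=Q-z_nH$ with $Q$ and $H$ free of $z_n$. Expansion in $z_n$ shows that $r\in J(P)$ if and only if $(H/Q)^jQ^{-r}\ge0$ for all $j\ge0$. Hence $J(P)\subset J(Q)$ and $J(P)+J(Q)\subset J(P)$, and induction on $n$ finishes the proof.
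\end{proof}

\begin{remark}
By Proposition \ref{necessary}, the condition $S+S\subset S$ is necessary for $S$ to be of the form $J(P)$. In particular, Corollary \ref{cantor} is false for every $c>2$. The proposition also shows that no single dimension serves all sets satisfying \eqref{strict}. Indeed, for small $\varepsilon>0$ the set $\bigcup_{j\ge1}[j-(j-1)\varepsilon,\,j+(j-1)\varepsilon]$ satisfies \eqref{strict}, contains $1$, and omits points of order $1/\varepsilon$.

Condition \eqref{strict} itself is not necessary; see Remark \ref{wallach}. We do not know whether every closed additive semigroup in $(0,\infty)$ that contains a half-line equals $J(P)$ for a multiaffine $P$.
\end{remark}

\section{Proof of Theorem \ref{main}}\label{s:proofmain}

We write $\N=\{0,1,2,\ldots\}$. The variables denoted by the capital letters $X_i$ and $Y_j$ are called \emph{marked}, and $Y^B=\prod_{j\in B}Y_j$. For a formal series $f$, let $[f]$ be the sum of those terms of $f$ that have degree at most one in each marked variable. This is reduction modulo an ideal. Hence $[\,[f]^s]=[f^s]$ for all real $s$, whenever $f(0)=1$.

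The proof has three steps. First we show that it suffices to control $[P^{-r}]$ in place of $P^{-r}$. Then we express the condition $r\in S$ by a polynomial inequality with integer parameters. Finally we build a polynomial, independent of $r$, whose power $-r$ tests that inequality.

\subsection{Removing the squares of the marked variables}

Suppose that the marked variables are $Y_1,\ldots,Y_m$. Fix an odd integer $\ell\ge\max(5,m+1)$. Put $\Omega_j=\{j\}\times\mathbb Z/\ell\mathbb Z$ and $\Omega=\Omega_1\cup\dots\cup\Omega_m$. Take new variables $y_x$, $x\in\Omega$, write $y^T=\prod_{x\in T}y_x$, and identify $Y_j$ with $y^{\Omega_j}$.

A set $T\subset\Omega$ has \emph{type} $(j,p)$ if
\[
|T\cap\Omega_j|>\ell/2,\qquad (j,p)\notin T,\qquad T\setminus\Omega_j\subset\{1,\ldots,m\}\times\{p+1\}.
\]
If $T$ has some type, we call $y^T$ a \emph{generator}. Let $F$ be the sum of all generators.

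\begin{lemma}\label{comb}
\begin{enumerate}[(a)]
\item A product of one or more generators and of any number of factors $Y_j$ is never of the form $Y^B$.
\item For each $i$ and each generator $y^T$, both $Y_i^2$ and $Y_iy^T$ are products of at least two generators.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise a nonempty family of sets with types partitions a union of blocks $\Omega_j$. Fix a type for each member. Two disjoint sets cannot both contain more than half of a block. So the members have distinct indices $j$, and there are at most $m$ of them. If a member has type $(j,p)$, then the point $(j,p)$ lies in another member, whose type must be $(j',p-1)$ for some $j'\ne j$. Consequently all $\ell$ values of $p$ occur. This contradicts $\ell>m$.

(b) Every proper subset of $\Omega_i$ with more than $\ell/2$ points has a type. Let $x\in\Omega_i$. Then $Y_i/y_x$ is a generator. Also $Y_iy_x$ is a product of two generators: split $\Omega_i\setminus\{x\}$ into equal halves and add $x$ to both. This settles $Y_i^2=(Y_i/y_x)(Y_iy_x)$.

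Let $T$ have type $(j,p)$. We claim that for some $x\in\Omega_i$ the symmetric difference $T'=T\triangle\{x\}$ has the same type. If $i\ne j$, take $x=(i,p+1)$. If $i=j$, take a point of $\Omega_j\setminus T$ other than $(j,p)$. If there is no such point, take any point of $T\cap\Omega_j$ and use $\ell-2>\ell/2$. Now $Y_iy^T$ equals $y^{T'}(Y_i/y_x)$ or $y^{T'}(Y_iy_x)$.
\end{proof}

\begin{proposition}\label{hide}
Let $P_*(t,Y)$ be multiaffine and put $Q(t)=P_*(t,0)$. Assume that $Q(0)=1$ and that $Q^{-s}\ge0$ for all $s>0$. For $M>0$ define the multiaffine polynomial
\begin{equation}\label{defP}
P(t,y)=P_*(t,y^{\Omega_1},\ldots,y^{\Omega_m})-M\,F(y)\prod_i(1+t_i).
\end{equation}
\begin{enumerate}[(i)]
\item If $r>0$ and $P^{-r}\ge0$, then $[P_*^{-r}]\ge0$.
\item Let $0<\sigma\le\tau$. If $M$ is large enough, the converse holds for all $r\in[\sigma,\tau]$. The required size of $M$ depends only on $m,\sigma,\tau$ and a bound for the moduli of the coefficients of $P_*$.
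\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{comb}(a), each monomial $t^aY^B$ has the same coefficient in $P^{-r}$ as in $P_*^{-r}$. This proves (i).

For (ii), put
\[
\Gamma=Q^{-1}\prod_i(1+t_i),\qquad W=1-P_*/Q,\qquad E=M\Gamma F,
\]
so that $P=Q(1-W-E)$ and $\Gamma\ge1$. Let $c\ge1$ bound the moduli of the coefficients of $P_*$, and let $\Lambda=\sum_{B\ne\emptyset}Y^B$. With $\overline W=c\Gamma\Lambda$ we have $-\overline W\le W\le\overline W$.

\emph{Step 1: domination by powers of $E$.} By repeated use of Lemma \ref{comb}(b), every monomial of $\Lambda F$ and of $\Lambda^2-[\Lambda^2]$ is a product of at least two generators. Both polynomials are therefore at most $c_1\sum_{N\ge2}F^N$, where $c_1\ge1$ depends only on $m$ and on our choice of $\ell$.

Let $\varepsilon>0$, let $M\ge cc_1/\varepsilon$, and put $\Delta=\varepsilon E/(1-\varepsilon E)$. Since $\Gamma^2\le\Gamma^N$ for $N\ge2$,
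\begin{align*}
\overline WE&\le cc_1\sum_{N\ge2}M^{1-N}E^N\le E\Delta,\\
\overline W^2-[\overline W^2]&\le c^2c_1\sum_{N\ge2}M^{-N}E^N\le\Delta^2.
\end{align*}
The first line gives $\overline W\Delta\le\Delta^2$, and also
\begin{equation}\label{dom1}
\overline W^kE\le E\Delta^k,\qquad k\ge1.
\end{equation}
A product of $k$ monomials $Y^B$ contains a square only if two of the factors share a variable. Hence, for $k\ge2$,
\begin{equation}\label{dom2}
\overline W^k-[\overline W^k]\le\binom k2\overline W^{k-2}\big(\overline W^2-[\overline W^2]\big)\le\binom k2\Delta^k.
\end{equation}

\emph{Step 2: choice of $\varepsilon$.} Define two series in one variable by
\[
\varphi_1(E)=\frac{2\Delta}{1-\Delta},\qquad
\varphi_2(E)=\frac{\tau(\tau+1)}2\,\frac{\Delta^2}{(1-\Delta)^{\tau+2}}.
\]
They have nonnegative coefficients and no constant term. Let $\gamma=\min(\sigma,1)$, and choose $\varepsilon$ so small that both converge at $2/\gamma$ to values at most $1$. For $s\ge\gamma$, the ratio of the $N$-th to the $(N-1)$-th coefficient of $(1-x/2)^{-s}$ is $(s+N-1)/(2N)\ge\gamma/2$. Therefore $\varphi_i(x)(1-x/2)^{-s}\le\varphi_i(2/\gamma)(1-x/2)^{-s}$, and so
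\begin{equation}\label{absorb}
(1-\varphi_i(E))(1-E/2)^{-s}\ge0,\qquad s\ge\gamma,\ i=1,2.
\end{equation}

\emph{Step 3: a factorization.} We have
\[
P=P_*\,(1-E/2)(1-Z),\qquad\text{where}\quad Z=\frac{E/2+\sum_{k\ge1}EW^k}{1-E/2}.
\]
By \eqref{dom1} and \eqref{absorb},
\[
Z\ge\tfrac12E\,(1-\varphi_1(E))(1-E/2)^{-1}\ge0.
\]
Now let $r\in[\sigma,\tau]$ and suppose that $[P_*^{-r}]\ge0$. The part of $[P_*^{-r}]$ free of $Y$ is $Q^{-r}$, so $[P_*^{-r}]\ge Q^{-r}$. Expanding $P_*^{-r}=Q^{-r}(1-W)^{-r}$ and using \eqref{dom2}, we get
\[
P_*^{-r}-[P_*^{-r}]\ge-Q^{-r}\sum_{k\ge2}\binom{r+k-1}{k}\binom k2\Delta^k\ge-Q^{-r}\varphi_2(E).
\]
Thus
\[
P^{-r}\ge Q^{-r}(1-\varphi_2(E))(1-E/2)^{-r}(1-Z)^{-r},
\]
which is nonnegative by \eqref{absorb}.
\end{proof}

\begin{remark}\label{wallach}
Take $P_*=[(1+Y_1+\dots+Y_{k+1})^{-1}]$ and $[\sigma,\tau]=[1,2k]$. The coefficients of $[P_*^{-r}]$ are $r(r-1)\cdots(r-j+1)$, $0\le j\le k+1$. Proposition \ref{hide} and closure under addition give $J(P)=\{1,\ldots,k\}\cup[k,\infty)$. For $k\ge2$ this set violates \eqref{strict}.
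\end{remark}

\subsection{Testing polynomial inequalities}

We use the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Dav,Mati}: every recursively enumerable subset of $\N^3$ is the projection, onto the first three coordinates, of the set of zeros in some $\N^k$ of a polynomial with integer coefficients. The next lemma combines it with the standard universal open set and with Skolem's method of lowering the degree.

\begin{lemma}\label{universal}
There is a polynomial $g(\xi,r,w_1,\ldots,w_k)$, of degree at most two in each $w_i$, such that every closed subset of $\R$ contained in $(0,\infty)$ is one of the sets
\[
S_\xi=\{r>0:\ g(\xi,r,w)\ge0\text{ for all }w\in\N^k\},\qquad\xi\in[0,1].
\]
\end{lemma}

\begin{proof}
Let $I_1,I_2,\ldots$ be a computable list of all open intervals with rational endpoints. Write the points of the ternary Cantor set as $\xi=\sum_j\epsilon_j3^{-j}$, with $\epsilon_j\in\{0,2\}$. Among the $2^i$ closed intervals in the $i$-th stage of its construction, take those with $\epsilon_i=2$, and let $O_i$ be the open $3^{-i}$-neighborhood of their union. A point of the Cantor set lies in $O_i$ if and only if $\epsilon_i=2$.

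Put $\mathcal O=\bigcup_iO_i\times I_i$. Given a closed set $S$, choose $\xi$ so that $\epsilon_i=2$ exactly when $I_i\cap S=\emptyset$. Then $(\xi,r)\in\mathcal O$ if and only if $r\notin S$.

Let $\mathcal D$ be the set of triples $(w_1,w_2,w_3)\in\N^3$, $w_3\ge1$, for which the disc
\[
\{(\xi,r):\ (w_3\xi-w_1)^2+(w_3r-w_2)^2<1\}
\]
is contained in some $O_i\times I_i$. For each $i$ this inclusion is decidable, so $\mathcal D$ is recursively enumerable. For each fixed $w_3$, the discs with $w_1,w_2\in\N$ cover $[0,\infty)^2$, and they have radius $1/w_3$. Hence the discs indexed by $\mathcal D$ cover $\mathcal O\cap[0,\infty)^2$.

Take a Diophantine equation for $\mathcal D$ and write it as an equality of two polynomials with coefficients in $\N$. Introduce a new unknown for each intermediate result in their evaluation. This gives a system of equations of the forms $w_i=0$, $w_i=1$, $w_i=w_j$, $w_i=w_j+w_l$ and $w_i=w_jw_l$, each with distinct indices. Let $\Phi$ be the sum of the squared differences of the two sides. Then $\Phi$ has degree at most two in each variable and maps $\N^k$ into $\N$, and its zeros project onto $\mathcal D$. Put
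\[
g=\Phi(w)+(w_3\xi-w_1)^2+(w_3r-w_2)^2-1.
\]
For $\xi,r\ge0$, this is negative at some $w\in\N^k$ if and only if $(\xi,r)\in\mathcal O$.
\end{proof}

Encoding the values of a polynomial as Taylor coefficients is a classical device; see \cite{SaSo}. We need a version in which the numerator and the denominator are both multiaffine. Put
\[
\nu_0(t,X)=X(1-t),\qquad\nu_1(t,X)=rtX,\qquad\nu_2(t,X)=rt(1-rX).
\]
Let $\hat g(\xi,r;t,X)$ be obtained from $g$ by replacing each monomial $\prod_{i=1}^kw_i^{e_i}$, $e_i\in\{0,1,2\}$, by $\prod_{i=1}^k\nu_{e_i}(t_i,X_i)$. It is a polynomial in all its arguments, and it is multiaffine in $(t,X)$. Let $q_1=\prod_{i=1}^k(1-t_i-X_i)$.

\begin{lemma}\label{integer}
Let $r>0$ and $\xi\in[0,1]$. Then $[\hat g\,q_1^{-r-1}]\ge0$ if and only if $r\in S_\xi$.
\end{lemma}

\begin{proof}
Write $(1-t)^{-r}=\sum_a\pi_at^a$, where $\pi_a>0$. Then
\[
\sum_aa\pi_at^a=rt(1-t)^{-r-1},\qquad\sum_aa^2\pi_at^a=rt(1+rt)(1-t)^{-r-2}.
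\]
Moreover $[(1-t-X)^{-r-1}]=(1-t)^{-r-1}+(r+1)X(1-t)^{-r-2}$. So the coefficient of $t^a$ in $[\nu_e(1-t-X)^{-r-1}]$ is
\[
\pi_aX,\qquad\pi_aaX,\qquad\pi_a(a^2X+a)\qquad\text{for }e=0,1,2.
\]
Hence the coefficient of $t^aX^B$ in $[\hat g\,q_1^{-r-1}]$ is
\[
g_B(a)\prod_{i=1}^k\pi_{a_i}\prod_{i\notin B}a_i,
\]
where $g_B$ is the coefficient of $\prod_{i\notin B}w_i^2$ in $g$, a polynomial in the remaining variables. For $B=\{1,\ldots,k\}$ we have $g_B=g$, which gives one implication. Conversely, suppose that $g$ is nonnegative on $\N^k$. Dividing by $\prod_{i\notin B}w_i^2$ and letting these variables tend to infinity shows that $g_B$ is nonnegative on $\N^k$.
\end{proof}

The second test involves a real parameter.

\begin{lemma}\label{real}
Let $\sigma>0$ and $q_0=1-u-v$, and put
\[
\beta_0=v-uv+q_0/\sigma,\qquad\beta_1=uv,\qquad\beta_2=u-uv+q_0/\sigma.
\]
Let $r\ge\sigma$ and $h_0,h_1,h_2\in\R$. Then $(h_0\beta_0+h_1\beta_1+h_2\beta_2)\,q_0^{-r-1}\ge0$ if and only if
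\[
h_0(1-p)^2+h_1p(1-p)+h_2p^2\ge0\quad\text{for all }p\in[0,1].
\]
\end{lemma}

\begin{proof}
The coefficient of $u^av^b$ in $q_0^{-r-1}$ is $(r+1)\cdots(r+a+b)/(a!\,b!)$. Put $N=a+b+r-1$. Let $w=ab/N$ if $ab\ne0$, and $w=0$ otherwise. Up to a common positive factor, the coefficients of $u^av^b$ in the three series $\beta_iq_0^{-r-1}$ form the vector
\begin{equation}\label{vector}
(b-w+r/\sigma,\ w,\ a-w+r/\sigma).
\end{equation}
Divide it by $a+b$, and let $a+b\to\infty$ with $a/(a+b)\to p$. The limit is $e(p)=((1-p)^2,p(1-p),p^2)$. This proves the necessity of the condition.

If $ab\ne0$, then $N\ge\max(a,b)$, and so
\[
a-w+1=\frac{a(a+r-1)+N}{N}\ge\frac{a^2}N,\qquad b-w+1\ge\frac{b^2}N.
\]
Thus \eqref{vector} is a nonnegative combination of $e(a/(a+b))$, $e(0)$ and $e(1)$. If $ab=0$, it is a nonnegative combination of $e(0)$ and $e(1)$. This proves sufficiency.
\end{proof}

\subsection{Removing the dependence on the exponent}

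The polynomial $\hat g$ depends on $r$, whereas $P_\xi$ must not. The required powers of $r$ will be supplied by the following series.

\begin{proposition}\label{contact}
Let $K\subset(0,\infty)$ be compact, and suppose that $r_0>0$ is not a sum of two or more elements of $K$. Let $d\ge2$ be an integer. There exist $m\ge d$ and $G\in\R[[Y_1,\ldots,Y_m]]$ with $G(0)=1$ such that:
\begin{enumerate}[(a)]
\item for every proper subset $B$ of $\{1,\ldots,m\}$, the coefficient of $Y^B$ in $G^r$ is strictly positive for all $r\in K\cup\{r_0\}$;
\item the coefficient of $Y_1\cdots Y_m$ in $G^r$ equals $(r-r_0)^2\omega(r)$, where $\omega$ is a polynomial that is nonnegative on $K$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app}. We can now prescribe the admissible exponents near any point that is not such a sum.

\begin{proposition}\label{local}
Let $K$ and $r_0$ be as in Proposition \ref{contact}. There exist an open interval $I\ni r_0$ and a polynomial $P_\xi(z)$ in $(\xi,z)$, multiaffine in $z$ and with $P_\xi(0)=1$, such that
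\[
K\cap S_\xi\subset J(P_\xi)\quad\text{and}\quad I\cap J(P_\xi)\subset S_\xi\qquad\text{for all }\xi\in[0,1].
\]
For every $\xi$, the exponent vectors of $P_\xi$ span the whole space.
\end{proposition}

\begin{proof}
Write $\hat g=\sum_{j=0}^dr^j\hat g_j(\xi;t,X)$ with $d\ge2$, and take $G$, $m$ and $\omega$ from Proposition \ref{contact}. Choose $0<\sigma<\tau$ with $K\cup\{r_0\}\subset(\sigma,\tau)$. We call the coefficient of $Y_1\cdots Y_m$ the \emph{top} coefficient, and the coefficients of the other $Y^B$ the \emph{lower} ones.

\emph{Step 1: prescribing the top coefficient.} By (a), the coefficients of $Y_1,\ldots,Y_m$ in $G$ are positive. So the coefficient of $Y^B$ in $G^s$ is a polynomial in $s$ of degree exactly $|B|$. It is also the top coefficient of $Y^{B^c}G^s$, where $B^c$ is the complement of $B$. Hence there is a linear map $f\mapsto T(f)$, from polynomials in $s$ of degree at most $m$ to multiaffine polynomials in $Y$, such that the top coefficient of $T(f)G^r$ is $f(r)$ for every $r$.

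For $\rho\in\R$ put
\[
T_\rho=1+T\Big(\big((s-\rho)^2-(s-r_0)^2\big)\omega(s)\Big).
\]
This has degree at most two in $\rho$, and the top coefficient of $T_\rho G^r$ is $(r-\rho)^2\omega(r)$. Note that $T_{r_0}=1$. By (a) and compactness, there is an interval $I=(r_0-\eta,r_0+\eta)\subset(\sigma,\tau)$ such that the lower coefficients of $T_\rho G^r$ have a positive lower bound for $r\in K$ and $\rho\in\bar I$.

\emph{Step 2: dominating the lower coefficients.} Let $\Pi=\prod_{i=1}^k(1+t_i)(1+X_i)$ and
\[
H_\rho=\sum_{j=0}^dT(s^j)\,\hat g_j+M_1T_\rho\,\Pi .
\]
The coefficients of the monomials $Y^B$ in $H_\rho G^r$ are multiaffine polynomials in $(t,X)$, and $\Pi$ contains every multiaffine monomial in $(t,X)$. So we can fix $M_1>0$ so large that all lower coefficients of $H_\rho G^r$ are $\ge0$ for $r\in K$, $\rho\in\bar I$ and $\xi\in[0,1]$. The top coefficient is
\begin{equation}\label{top}
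\hat g(\xi,r;t,X)+M_1(r-\rho)^2\omega(r)\,\Pi .
\end{equation}
Consider the condition
\begin{equation}\label{test}
[H_\rho G^rq_1^{-r-1}]\ge0\quad\text{for all }\rho\in\bar I.
\end{equation}
It holds for $r\in K\cap S_\xi$, by the choice of $M_1$, by \eqref{top} and by Lemma \ref{integer}. Conversely, suppose that it holds for some $r\in I$. Take $\rho=r$. The second term of \eqref{top} then vanishes, and Lemma \ref{integer} gives $r\in S_\xi$.

\emph{Step 3: the polynomial.} Substitute $\rho=r_0-\eta+2\eta p$ and write
\[
H_\rho=\sum_{i=0}^2H^{(i)}p^i(1-p)^{2-i},\qquad H=\sum_{i=0}^2H^{(i)}\beta_i(u,v).
\]
Apply Lemma \ref{real} to the coefficient of each monomial in $(t,X,Y)$. It shows that, for $r\ge\sigma$, condition \eqref{test} is equivalent to $[HG^r(q_0q_1)^{-r-1}]\ge0$.

With one more marked variable $Y_0$, define
\[
P_*=[G^{-1}(q_0q_1-Y_0H)].
\]
This is a multiaffine polynomial in $(u,v,t,X,Y,Y_0)$. It depends polynomially on $\xi$ and does not depend on $r$. We have
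\[
[P_*^{-r}]=[G^r(q_0q_1)^{-r}]+rY_0\,[HG^r(q_0q_1)^{-r-1}].
\]
The first term is $\ge0$ for $r\in K$. Hence $[P_*^{-r}]\ge0$ holds for $r\in K\cap S_\xi$ and fails for $r\in I\setminus S_\xi$.

Setting all marked variables to zero in $P_*$ leaves $Q=(1-u-v)\prod_i(1-t_i)$, and all negative powers of $Q$ are $\ge0$. So Proposition \ref{hide} applies, with unmarked variables $u,v,t$ and marked variables $X,Y,Y_0$. One value of $M$ serves all $\xi\in[0,1]$. Let $P_\xi$ be the resulting polynomial \eqref{defP}. It satisfies both inclusions.

Finally, $P_\xi$ contains the monomials $u$, $v$, $t_i$ with coefficient $-1$. It contains each $y^{\Omega_j\setminus\{x\}}$, $x\in\Omega_j$, with coefficient $-M$. The exponent vectors of these monomials span the whole space.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\sigma=\min\Sigma>0$. The set $U$ is nonempty, open and closed under addition. With an interval $(a,b)$ it contains all the intervals $(ja,jb)$, $j\ge1$. So it contains $[\tau/2,\infty)$ for some $\tau$. Put $K=\Sigma\cap[\sigma,\tau]$.

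Every sum of two or more elements of $K$ lies in $U$. Proposition \ref{local} therefore applies to each point $r_0$ of the compact set $Z=[\sigma/2,\tau]\setminus U$. Cover $Z$ by finitely many of the resulting intervals. Let $P_\xi$ be the product of the corresponding polynomials, written in disjoint sets of variables. It is multiaffine, its exponent vectors span the whole space, and $J(P_\xi)$ is the intersection of the sets $J$ of the factors. Thus
\[
K\cap S_\xi\subset J(P_\xi),\qquad Z\cap J(P_\xi)\subset S_\xi .
\]

Given $S$, use Lemma \ref{universal} to choose $\xi$ with $S_\xi=S$. Then $J(P_\xi)$ contains $S\cap[\sigma,\tau]$, and in particular $[\tau/2,\tau]$. By addition it contains $[\tau/2,\infty)$, and hence all of $S$.

Conversely, a number $r\ge\sigma/2$ outside $S$ belongs to $Z$, so it is not in $J(P_\xi)$. A positive number $r<\sigma/2$ has an integer multiple in $[\sigma/2,\sigma)$, so it is not in $J(P_\xi)$ either.
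\end{proof}

\section{Proof of Theorem \ref{nef}}\label{s:proofnef}

\begin{proof}[Proof of Theorem \ref{nef}]
Theorem \ref{main}, with $\Sigma=S$ and $U=\operatorname{Int}S$, gives a multiaffine $P$ with $J(P)=S$ whose exponent vectors span $\R^n$. Choose $\delta>0$ so small that the moduli of the nonconstant coefficients of $P(\delta z)$ have sum less than $1$, and put
\[
R(\theta)=\frac{P(\delta e^{\theta_1},\ldots,\delta e^{\theta_n})}{P(\delta,\ldots,\delta)}.
\]
Let $r=1/A$ and $P^{-r}=\sum_ac_a(r)z^a$. The binomial expansion of $R^{-r}$ converges absolutely for $\theta$ near $0$. So $R^{-r}$ is there the Laplace transform of the finite signed measure $\mu$ on $\N^n$ with masses $P(\delta,\ldots,\delta)^r\delta^{a_1+\dots+a_n}c_a(r)$. By uniqueness of Laplace transforms, $R^{-r}$ is the transform of a probability measure if and only if all these masses are nonnegative. This means $r\in S$.

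Let $r\in S$. Since $\mu$ has an atom at $0$, a hyperplane carrying $\mu$ would have the form $\langle b,x\rangle=0$ with $b\ne0$. Then $R$ would be constant in the direction $b$, and all exponent vectors of $P$ would be orthogonal to $b$. This is impossible, so $\mu$ generates a NEF.

Since $P$ is multiaffine, $\partial_i^2R=\partial_iR$. For $k=-r\log R$ this gives
\[
\partial_i^2k=-r\frac{\partial_i^2R}{R}+r\Big(\frac{\partial_iR}R\Big)^2=\partial_ik+A(\partial_ik)^2 .
\]
By analyticity the identity holds on all of $\Theta(\mu)$. This is \eqref{ourdiag}.
\end{proof}

\begin{remark}
In \cite{Mat}, diagonals whose $i$-th entry depends only on $m_i$ are excluded. This restriction does not remove the examples. Multiply $R$ by the function $2-e^{\theta''}\cosh\theta'$ of two new variables. All negative powers of this factor are Laplace transforms, so the admissible set remains $S$. The two new diagonal entries are $A(m')^2+m''$ and $A(m'')^2+m''$, and \eqref{diag} still holds.
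\end{remark}

\begin{remark}
Let $\lambda_1,\ldots,\lambda_n$ be real numbers that are linearly independent over $\mathbb Q$. The map $a\mapsto\sum_i\lambda_ia_i$ is injective on $\N^n$. So the exponential sum in one variable $s\mapsto R(\lambda_1s,\ldots,\lambda_ns)$ has the same admissible negative powers as $R$. This may be compared with the auxiliary theorem of \cite{Mat} on sums of four exponentials, where, under an arithmetic condition, positive exponents must be integers.
\end{remark}

\appendix
\section{Proof of Proposition \ref{contact}}\label{app}

We shall use the following fact. If $r_0$ is not a sum of $k_0$ or more elements of a compact set $K\subset(0,\infty)$, then the same is true for a small neighborhood of $K$. Indeed, only finitely many numbers of summands matter, and each sumset of $K$ is compact.

In the next two lemmas, $K\subset(0,\infty)$ is nonempty and compact, and $r_0>0$ is neither an element of $K$ nor a sum of elements of $K$.

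\begin{lemma}\label{poisson}
There exist $N\ge1$, $\lambda>0$ and a polynomial $a(x)=\sum_{j=1}^Na_jx^j$ with all $a_j>0$, such that the series
\[
e^{ra(x)}-e^{r\lambda(x-1)}
\]
has positive coefficients at $1,x,\ldots,x^N$ for $r\in K$, and a negative coefficient at $x^N$ for $r=r_0$.
\end{lemma}

\begin{proof}
Let $\sigma=\min K$, let $N$ be large, and put $\lambda=N/r_0$. Set
\[
p_j(r)=e^{-\lambda r}\frac{(\lambda r)^j}{j!},\qquad a_j=\frac2\sigma\max_{r\in K}p_j(r).
\]
For $r\in K$ and $1\le j\le N$, the coefficient of $x^j$ in $e^{ra(x)}$ is at least $ra_j>p_j(r)$. For $j=0$ it is $1>p_0(r)$. This proves the first assertion.

Choose $\eta\in(0,\sigma)$ such that $r_0$ is not a sum of one or more points at distance less than $\eta$ from $K$. Split $a=a^{(1)}+a^{(2)}$, where $a^{(1)}$ contains the terms with $\operatorname{dist}(j/\lambda,K)<\eta$. Then $x^N$ does not occur in $e^{r_0a^{(1)}}$. Only powers of $a^{(1)}$ with exponent at most $r_0/(\sigma-\eta)$ contribute to degrees up to $N$, and $a^{(1)}(1)\le2N/\sigma$. So the coefficients of $e^{r_0a^{(1)}}$ in these degrees are bounded by a fixed polynomial in $N$.

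From $j!\ge(j/e)^j$ we get, with $s=j/\lambda$,
\[
p_j(r)\le\exp\big(-\lambda(r-s+s\log(s/r))\big).
\]
The function $r-s+s\log(s/r)$ is continuous on $K\times[0,r_0]$, and positive for $s\ne r$. Hence $a^{(2)}(1)$ is exponentially small in $N$. So is the sum of the coefficients of $e^{r_0a^{(2)}}-1$, and therefore so is the coefficient of $x^N$ in
\[
e^{r_0a}=e^{r_0a^{(1)}}+e^{r_0a^{(1)}}\big(e^{r_0a^{(2)}}-1\big).
\]
On the other hand, $p_N(r_0)\sim(2\pi N)^{-1/2}$. This proves the second assertion for large $N$.
\end{proof}

The next lemma turns this difference of two $r$-th powers into a single $r$-th power.

\begin{lemma}\label{gap}
For every integer $d\ge1$ there is a series $\Psi$ in finitely many marked variables $Y_j$, with $\Psi(0)=1$, such that the coefficients $f_B(r)$ of $Y^B$ in $\Psi^r$ have the following properties:
\begin{itemize}
\item $f_B(r)>0$ for all $B$ and all $r\in K$;
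\item $f_B(r)>0$ for all $r>0$ if $|B|<d$;
\item $f_B(r_0)<0$ for some $B$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $N$, $\lambda$ and $a$ from Lemma \ref{poisson}, and put
\[
\psi(x,s)=\frac{1+s}2\,a(x)+\frac{1-s}2\,\lambda(x-1).
\]
For $0\le j\le N$, let $b_j(r,s)$ be the coefficient of $x^j$ in $e^{r\psi(x,s)}$. It is entire in $(r,s)$, and positive for $r>0$ and $-1\le s\le1$. Lemma \ref{poisson} says that $b_j(r,1)>b_j(r,-1)$ for $r\in K$, while $b_N(r_0,1)<b_N(r_0,-1)$.

\emph{Step 1: even and odd parts.} For $C>0$ define entire functions $c_j$, $e_j$ and $o_j$ by
\[
c_j(r,z)=b_j\big(r,\sin\tfrac{\pi z}2\big)\exp\big(rCz(1-z^2)^2\big)=e_j(r,z^2)+z\,o_j(r,z^2).
\]
Then $e_j>0$ on $K\times[0,\infty)$, and $o_N(r_0,1)<0$. We claim that $o_j>0$ on $K\times[0,\infty)$ if $C$ is large. For $r\in K$ and $z\ge0$,
\begin{equation}\label{logratio}
\log\frac{c_j(r,z)}{c_j(r,-z)}=\log\frac{b_j(r,\sin\frac{\pi z}2)}{b_j(r,-\sin\frac{\pi z}2)}+2rCz(1-z^2)^2 .
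\end{equation}
The first term on the right is positive in a neighborhood of $z=1$, uniformly in $r\in K$. Its modulus is at most $C_1z$ for all $z\ge0$, with $C_1$ independent of $C$. Outside that neighborhood, $(1-z^2)^2$ has a positive lower bound. So for large $C$ the function \eqref{logratio} is positive for all $z>0$ and has a positive derivative at $z=0$. This proves the claim.

\emph{Step 2: from values to coefficients.} We use the approximation that underlies P\'olya's theorem on positive forms \cite{Pol}. Let $h(r,w)=\sum_kh_k(r)w^k$ be entire, and let $\kappa>0$. The coefficient of $w^l$ in $e^{\kappa rw}h(r,w)$ is
\[
\frac{(\kappa r)^l}{l!}\sum_kh_k(r)\frac{l(l-1)\cdots(l-k+1)}{(\kappa r)^k}.
\]
For $k\ge1$ we have $0\le l^k-l(l-1)\cdots(l-k+1)\le k^2l^{k-1}$. Hence, as $\kappa\to\infty$, the sum equals $h(r,l/(\kappa r))+O(1/\kappa)$, uniformly for $r\in K\cup\{r_0\}$ and $0\le l\le\kappa r_0$.

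Apply this to all $e_j$ and $o_j$, with $\kappa$ large and $l_0=\kappa r_0$ an integer. The series
\[
\Psi_0(x,z)=\exp\Big(\frac\lambda2+\psi\big(x,\sin\tfrac{\pi z}2\big)+Cz(1-z^2)^2+\kappa z^2\Big)
\]
has constant term $1$, and the coefficient of $x^j$ in $\Psi_0^r$ is $e^{r\lambda/2}e^{\kappa rz^2}c_j(r,z)$. So for $r\in K$, the coefficient of $x^jz^i$ in $\Psi_0^r$ is positive whenever $j\le N$ and $i\le2l_0+1$. For $r=r_0$, the coefficient of $x^Nz^{2l_0+1}$ is negative.

\emph{Step 3: marked variables.} Replace $x$ by a sum of $N$ marked variables, and $z$ by a sum of $2l_0+1$ other marked variables. The coefficients of the squarefree monomials are then the coefficients just considered, multiplied by $j!\,i!$. Next replace each marked variable by a product of $d$ new marked variables, all distinct. Finally multiply by $\exp(\varepsilon\sum_jY_j)$, where the sum runs over all the new variables. The resulting series $\Psi$ has the first two properties for every $\varepsilon>0$, and the third for small $\varepsilon$.
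\end{proof}

\begin{proof}[Proof of Proposition \ref{contact}]
For small $\delta>0$, the number $r_0$ is not a sum of two or more elements of
\[
K'=\{us:\ |u-1|\le\delta,\ s\in K\cup\{r_0\}\}.
\]
Let $I_0=((1-\delta)r_0,(1+\delta)r_0)\subset K'$. Apply Lemma \ref{gap} to the nonempty compact set $K'\setminus I_0$.

Choose $B$, minimal under inclusion, such that $f_B$ is not strictly positive on $K'$. Such a set exists because $r_0\in K'$, and $m=|B|\ge d$. Set the variables outside $B$ to zero, and rename the others $Y_1,\ldots,Y_m$. Put
\[
c=-\min_{r\in K'}\frac{f_B(r)}r\ge0 .
\]
Since $f_B>0$ on $K'\setminus I_0$, the minimum is attained at a point $ur_0\in I_0$. Define
\[
G=\big(\Psi\exp(cY_1\cdots Y_m)\big)^u .
\]
For $B'\subsetneq B$, the coefficient of $Y^{B'}$ in $G^r$ is $f_{B'}(ur)$. If $r\in K\cup\{r_0\}$, then $ur\in K'$, and this coefficient is positive by the minimality of $B$. This is (a).

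The coefficient of $Y_1\cdots Y_m$ in $G^r$ is the polynomial $f_B(ur)+cur$. It is nonnegative whenever $ur\in K'$, and hence on $K$ and in a neighborhood of $r_0$. It vanishes at $r_0$. It therefore equals $(r-r_0)^2\omega(r)$, where the polynomial $\omega$ is nonnegative on $K$. This is (b).
\end{proof}

\end{document}
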